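# NEARLY DELETION-OPTIMAL SAMPLERS ARE NEARLY RACES, UP TO A NECESSARY LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a finite alphabet with $n\ge3$ labels, an exact shared-randomness sampler whose output survives every deletion of a losing label must be a race with the Gumbel law. How much of this structure remains when survival is only approximate? Suppose that, at every input, the one-label deletion deficits sum to at most $\varepsilon$. We prove that a single random score vector reproduces the output at each input with error probability at most $C_\gamma(\varepsilon\log n)^{1/2-\gamma}$, for every $\gamma\in(0,1/2)$. The same holds if instead each deletion of a set of labels has deficit at most $\varepsilon$. Both the logarithm and the exponent $1/2$ are necessary. For $n^{-1/10}\le\varepsilon\log n\le1$, we construct samplers that satisfy both hypotheses and have distance at least $c\sqrt{\varepsilon\log n}$ from every race. The upper bound also gives explicit bounds on the distance to Gumbel, for pairwise agreement and for the joint law on any finite list of inputs. The proof measures each label against a random background in which fragments of every size are hidden.

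## 1 INTRODUCTION

A *race* draws one score per label and returns the label whose score is best after adjustment for its probability. All counterfactual outputs of a race are therefore explained by one vector. Shared Gumbel sampling is the standard example. It is used for counterfactual inference and generation (Oberst & Sontag, 2019; Ravfogel et al., 2025) and for coupling without communication (Daliri et al., 2025).

Anonymous (2026) proved that this structure is forced. On a finite alphabet with at least three labels, an exact sampler that is optimal on all one-label deletions is a race with the Gumbel law. For imperfect samplers, that paper bounds the reversal probability of one binary comparison and treats larger families of inputs by compactness. It leaves open an explicit modulus for the full law. The dependence on the alphabet is central to this question, since a theorem requiring deficits below $1/n$ says little about a large vocabulary.

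We show that the relevant quantity is $\varepsilon\log n$, where $\varepsilon$ bounds the deficit at every input. The worst possible distance from an exact sampler to the nearest race is
$$(\varepsilon\log n)^{1/2+o(1)}\qquad\text{as }\varepsilon\log n\to0,$$
uniformly over $n\ge3$. It stays bounded away from zero when $\varepsilon\log n$ does. So rigidity is stable on alphabets of size $e^{o(1/\varepsilon)}$, and no bound independent of the alphabet exists.

The difficulty is that a label of probability $1/n$ can behave arbitrarily without making any single test fail noticeably. Scores read from binary comparisons need not predict the winner of a diffuse input. We instead compare each label with a random background built from fragments of other inputs. The background holds a Poisson number of fragments at each of logarithmically many sizes, so one additional fragment looks typical whatever its size. A single test then controls every step from a large input down to an isolated label.

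The lower bound uses the same range of sizes. A sampler can break near ties independently on each line of a finite geometry, and switch this behavior off gradually as the line loses mass.

## 2 RELATED WORK

**Exact characterizations.** The closest work is Anonymous (2026). We use its one-label deficits, and Lemma 5 is its amplification argument applied to blocks of labels. Its countable counterexample, in which clocks change with scale, suggested our lower bounds. Yellott (1977) characterizes Gumbel noise among independent additive noises. Broder and Mitzenmacher (2001) show that sampling schemes attaining Jaccard agreement exactly come from min-wise independent permutations.

**Correlated sampling.** Bavarian et al. (2020) prove worst-case optimality of the classical protocols. Moulton and Jiang (2018) prove Pareto optimality of the agreement attained by the exponential race, a question also raised by Daliri et al. (2025). Appendix A uses their reduction of an agreement event to a winning event at an auxiliary input.

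**Local tests and global structure.** Decoding by random comparisons follows the pattern of self-correction (Blum et al., 1993) and direct product testing (Dinur & Steurer, 2014). Here the decoded object must match the sampler at every input, and each query reveals only a winner. Logarithmic drift as an obstruction to global approximation is familiar from Kalton and Peck (1979). Our counting step uses the Mecke identity for Poisson variables (Last & Penrose, 2017).

## 3 PROBLEM SETUP

Let $A=\{0,\dots,n-1\}$ with $n\ge3$, and let $B=A\setminus\{0\}$. Logarithms are natural. An *exact sampler* is a jointly measurable map $F:\Delta(A)\times\Omega\to A$ with $\mathbb P(F(p)=i)=p_i$. Its agreement is $a_F(p,q)=\mathbb P(F(p)=F(q))$.

For a nonzero weight vector $x$ of total mass $|x|$, put $F(x)=F(x/|x|)$. Write $x|_S$ for its restriction to $S$, and $e_i$ for unit weight on $i$. For subsets of $\mathbb R$, $|\cdot|$ is Lebesgue measure.

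The *test* from $x$ to $x|_S$ *fails* if $F(x)\in S$ and $F(x|_S)\ne F(x)$. It never fails if $x|_S=0$. For a distribution $p$ with $p(S)>0$, its failure probability is
$$d_S(p)=p(S)-a_F(p,p|_S),$$
which is the shortfall from the largest possible agreement. Define
$$\delta(F)=\sup_p\sum_{i\in A}d_{A\setminus\{i\}}(p),\qquad \kappa(F)=\sup_{p,S}d_S(p).$$
The first is the supremum of the deficit in Anonymous (2026). The second allows the deletion of any set but does not sum over tests.

For $\sigma\in\mathbb R^A$, the *log-time* of label $i$ at $p$ is $\sigma_i-\log p_i$. The race $R_\sigma(p)$ returns the label with least log-time, breaking ties toward the smaller label. Shared Gumbel sampling $G$ is the case $\sigma_i=\log E_i$ with independent unit exponentials $E_i$. The distance to races is
$$\rho(F)=\inf_\sigma\sup_p\mathbb P\big(F(p)\ne R_\sigma(p)\big).$$
Here $\sigma$ may depend on the seed and on independent extra randomness, but not on $p$.

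## 4 STABLE RIGIDITY ON FINITE ALPHABETS

**Theorem 1 (Stability).** *For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. If $n\ge3$ and $F$ is an exact sampler with $\min\{\delta(F),\kappa(F)\}\le\varepsilon$, then*
$$\rho(F)\le C_\gamma(\varepsilon\log n)^{1/2-\gamma}.$$

**Corollary 2 (Distance to Gumbel).** *Under the same hypotheses, for $\gamma\in(0,1/4)$,*
$$\sup_{p,q}|a_F(p,q)-a_G(p,q)|\le C'_\gamma(\varepsilon\log n)^{1/4-\gamma}.$$
*For any inputs $p^1,\dots,p^M$, the joint output laws of $F$ and $G$ have total variation distance at most $CMn^2(\varepsilon\log n)^{1/(3n)}$, where $C$ is absolute.*

The second bound is an explicit modulus of the kind sought by Anonymous (2026), and at $\varepsilon=0$ it recovers finite deletion rigidity. Appendix A derives the corollary.

For the proof of the theorem, set
$$\eta=\varepsilon\log n,\qquad K=\lceil\log(1/\eta)\rceil,\qquad w=\sqrt\eta.$$
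We may assume that $\eta$ is positive and small in terms of $\gamma$. In this section, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\gamma$.

All auxiliary randomness is independent of the seed. Whenever the seed selects one of several tests, we take a union bound over all of them. We ignore the null events on which an output has weight zero.

### 4.1 From deficits to block comparisons

**Lemma 3 (Deleting many labels).** *(a) Every test fails with probability at most $2\eta$. (b) The test that deletes each label of a fixed set $D$ independently with probability $1/2$ fails with probability at most $\varepsilon$.*

*Proof.* Both claims are immediate if $\kappa(F)\le\varepsilon$, so assume $\delta(F)\le\varepsilon$. If labels are deleted one at a time and the combined test fails, then one of the one-label tests fails.

For (a), delete in uniformly random order. When $j$ labels remain to be deleted, the next test fails with probability at most $\varepsilon/j$. The sum is at most $\varepsilon(1+\log n)\le2\eta$.

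For (b), delete each label of $D$ at rate one until time $\log2$. The expected number of failures per unit time is at most $\varepsilon$. ∎

For weight vectors with disjoint supports, say that $x$ *beats* $y$ if $F(x+y)\in\operatorname{supp}x$. On three nonzero vectors with disjoint supports, this relation is transitive unless a test from their sum to one of the three pairs fails.

**Lemma 4 (Losing to several blocks).** *If $y\ne0$ and $y,c_1,\dots,c_m$ have disjoint supports, then*
$$\mathbb P(\text{every }c_b\text{ beats }y)\le m!\prod_{b=1}^m\frac{|c_b|}{|y|}+O_m(\eta).$$

*Proof.* Let $Q\subseteq\{1,\dots,m\}$. Unless one of $|Q|$ tests fails, $y$ beats $\sum_{b\in Q}c_b$ exactly when it beats every $c_b$ with $b\in Q$. By exactness and inclusion–exclusion, the probability is within $O_m(\eta)$ of
$$\sum_Q\frac{(-1)^{|Q|}|y|}{|y|+\sum_{b\in Q}|c_b|}=\int_0^\infty e^{-t}\prod_b\big(1-e^{-t|c_b|/|y|}\big)\,dt.$$
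Now use $1-e^{-u}\le u$. ∎

Label $0$ will be the reference. For a nonzero vector $x$ supported on $B$, define
$$W(x)=\{\tau\in\mathbb R: e^\tau x\text{ beats }e_0\}.$$

**Lemma 5 (Block reversals).** *For every $\tau\in\mathbb R$ and $h>0$,*
$$\mathbb P\big(\tau\in W(x),\ \tau+h\notin W(x)\big)\lesssim\eta(1+K/h).$$

*Proof.* First suppose $x_\ell=0$ for some $\ell\in B$. On the reversal event, transitivity and rescaling give
$$e_0\text{ beats }e^ue_\ell\ \Rightarrow\ e^\tau x\text{ beats }e^ue_\ell\ \Rightarrow\ e^{\tau+h}x\text{ beats }e^{u+h}e_\ell\ \Rightarrow\ e_0\text{ beats }e^{u+h}e_\ell,$$
unless one of six tests fails. Iterate $\lceil2K/h\rceil$ times, starting at $u=-K$. By exactness, the first premise is false with probability at most $\eta$, and the last conclusion is true with probability at most $\eta$.

If $x$ has full support on $B$, split it into two nonzero parts with disjoint supports. This is possible because $n\ge3$. Unless one of four tests fails, a reversal for $x$ gives a reversal for one of the parts. ∎

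### 4.2 From blocks to single labels

Choose $\alpha=2^{-j_0}\in(\eta^\gamma/2,\eta^\gamma]$ and $L=\lceil\log_2(n^2/\eta)\rceil$. Give the labels of $B$ independent uniform *positions* in $[0,1)$. A label lies in an interval $I$ if its position does, and $z_I$ is the restriction of a vector $z$ to those labels. The dyadic intervals of length $\alpha$ are called *slots*.

Let $\mu$ be a distribution on weight vectors supported on $B$. A *$\mu$-background* in a given slot is constructed as follows.

1. For $j_0\le j\le L$, draw independent Poisson counts $N_j$ with means $\lambda_j=\alpha2^j/(2L)$. Condition on $\sum_jN_j2^{-j}\le\alpha$. By Markov's inequality, this event has probability at least $1/2$.
2. Place $N_j$ intervals of length $2^{-j}$, for every $j$, disjointly in the slot.
3. For each such interval $I$, draw an independent $z\sim\mu$ and form the *fragment* $z_I$.
4. Let $C$ be $e_0$ plus the sum of the fragments.

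**Lemma 6 (Isolation).** *Let $C$ be a $\mu$-background and let $z\sim\mu$ be independent. With probability $1-O(\eta K/\alpha)$, the following hold for every slot $J$ other than that of $C$, and every label $i$ in $J$:*

1. *If $F(C+z_J)=i$, then $F(C+z_ie_i)=i$.*
2. *If $F(C+z_ie_i)=i$, then $F(C+z_J)$ lies in $J$.*

*Proof.* Let $I$ be a dyadic interval of length $2^{-j}$ outside the slot of $C$, where $j_0\le j<L$. Let $I'$ be one of its halves, and put $y=C+z_I$ and $y'=C+z_{I'}$. Call $(I,I')$ *bad* if

- $F(y)\ne F(y')$,
- $F(y)$ does not lie in $I\setminus I'$, and
- at least one of the two outputs lies in $I'$.

We will show that the expected number of bad pairs is $O(\varepsilon L/\alpha)$.

*Reduction to two tests.* Mark each fragment of $C$ independently with probability $1/2$. Delete the labels in the right half of each marked interval, obtaining $C'$, and put $y''=C'+z_{I'}$. Consider the tests from $y$ to $y''$ and from $y'$ to $y''$. In the first, $z_I$ acts as an additional marked fragment. In the second, $z_{I'}$ acts as an additional unmarked fragment.

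Say that a test *fails at* a fragment if it fails and one of its two outputs lies in that fragment. Let $f_{j,1}$ and $f_{j,0}$ be the probabilities of failure at an additional marked or unmarked fragment of length $2^{-j}$. Because positions are uniform, these probabilities do not depend on where the intervals are placed or which half is deleted.

Suppose $(I,I')$ is bad. At most one of $F(y),F(y')$ belongs to a fragment of $C$, so both survive in $y''$ with conditional probability at least $1/2$. Assume they do, and let $o$ be one that lies in $I'$. If $F(y'')\ne o$, the test starting with output $o$ fails. If $F(y'')=o$, the other test fails. In both cases the failure is at the additional fragment. Hence
$$\mathbb P\big((I,I')\text{ is bad}\big)\le2(f_{j,1}+f_{j+1,0}).\tag{1}$$

*One test controls all lengths.* In a reference experiment, draw unconditioned independent Poisson numbers of marked and unmarked fragments of each length $2^{-j}$, with means $\lambda_j/2$. If their total length is at most one, place them disjointly in $[0,1)$, add $e_0$, and run the test that halves the marked intervals.

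Given the fragments, this test deletes each label in a marked fragment independently with probability $1/2$. By Lemma 3(b), the expected number of fragments at which it fails is at most $2\varepsilon$.

Apply the identity $\mathbb E[N\phi(N)]=\lambda\mathbb E\phi(N+1)$, valid for $N\sim\operatorname{Poisson}(\lambda)$, to each type of fragment. Fragments of the same type are exchangeable. So that expected number equals the sum, over types, of $\lambda_j/2$ times the probability of failure at one additional fragment of that type.

The counts defining $C$ have density at most two relative to the reference counts. Together with the additional fragment, they use total length at most $2\alpha\le1$. Therefore
$$\sum_{j=j_0}^L\frac{\lambda_j}{2}(f_{j,0}+f_{j,1})\le4\varepsilon.\tag{2}$$
There are at most $2^{j+1}$ pairs $(I,I')$ with $|I|=2^{-j}$. By (1) and (2), the expected number of bad pairs is at most
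$$4\sum_j2^j(f_{j,0}+f_{j,1})\le\frac{64\varepsilon L}{\alpha}\lesssim\frac{\eta K}{\alpha}.$$

*Conclusion.* Except with probability $n^2 2^{-L}\le\eta$, no dyadic interval of length $2^{-L}$ contains two labels. Suppose this holds and no pair is bad. Follow the dyadic intervals containing $i$. Going down from $J$, the output $i$ is preserved, which proves 1. Going up, an output in $I'$ forces an output in $I$, which proves 2. ∎

### 4.3 From single-label comparisons to scores

Let $\operatorname{Reg}_\sigma(p)$ be the log-time of $F(p)$ minus the least log-time at $p$.

**Proposition 7 (Scores for a prior).** *There is $M_0=M_0(n,\eta,\gamma)$ with the following property. For every finitely supported prior on $\Delta(A)$, there is a random $\sigma\in[-M_0,M_0]^A$ such that an independent draw $p$ from the prior satisfies*
$$\mathbb P\big(\operatorname{Reg}_\sigma(p)>3w\big)\lesssim K^4w/\alpha.$$

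*Proof.* The input $e_0$ always has zero regret, so discard it. Put $x=p|_B/p(B)$ and $W=W(x)$. Exactness gives $\mathbb P(\tau\in W)=e^\tau/(1+e^\tau)$.

**Step 1: the scores.** Let $m=\lceil1/\gamma\rceil$ and $r=2m+1$. For each integer $k\in[-K,K]$, let $\mu_k$ be the law of $e^\tau x$, where $p$ follows the prior and $\tau$ is independent and uniform on $[-K,k+5]$.

Using one set of positions, and otherwise independently, draw $\mu_k$-backgrounds $C_{k,1},\dots,C_{k,r}$ in the first $r$ slots. Call $k$ *quiet* if $F(C_{k,b})=0$ for at least two values of $b$. Let $k_*$ be the largest quiet $k$, or $-K$ if there is none, and put $T=k_*+5$. Since $\mathbb E|C_{k,b}-e_0|\le\alpha e^{k+5}$, the value $-K$ is quiet with probability $1-O(\eta)$.

For $i\in B$, define
$$H_i=\{u\in\mathbb R: F(C_{k_*,b}+e^ue_i)=i\text{ for some }b\text{ whose slot does not contain }i\}.$$
For a measurable set $H\subseteq\mathbb R$, let
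$$q_H(v)=\inf\{u:|H\cap(-\infty,u]|\ge v\},\qquad s(H)=\int_1^2\big(q_H(v)-v\big)\,dv.$$
Thus $s(H+a)=s(H)+a$ and $s([a,\infty))=a$. Set $\sigma_0=0$ and $\sigma_i=s(H_i)$. These scores do not depend on the drawn input $p$.

By exactness and a union bound over $k$ and $b$, both $|H_i\cap(-\infty,-t]|$ and $|[t,\infty)\setminus H_i|$ have expectation $O(Ke^{K-t})$. If both are less than one, then $|\sigma_i|\le t+2$. So for some $M_0$ independent of the prior, $\sigma\in[-M_0,M_0]^A$ with probability at least $1-\eta$. Replace $\sigma$ by zero otherwise, and count that event as an error.

**Step 2: the chosen scale is large enough.** We claim that
$$\mathbb P(\tau\notin W,\ k\text{ is not quiet})\lesssim\eta\qquad\text{for }\tau\ge k-1.\tag{3}$$
Write $c_b=C_{k,b}-e_0$. If $k$ is not quiet, at least $2m$ of the $c_b$ beat $e_0$. Among these there is a set $Q$ of $m$ indices whose slots carry $x$-mass at most $1/2$ in total.

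Let $y_Q$ be $e_0+e^\tau x$ with those slots deleted. Then $|y_Q|\ge e^{k-1}/2$. Suppose also that $\tau\notin W$. Unless one of $O(1)$ tests fails, $F(y_Q)=0$ and every $c_b$ with $b\in Q$ beats $y_Q$. Indeed, a winner of $y_Q+c_b$ in the support of $y_Q$ would equal $0$, which would force $F(C_{k,b})=0$.

For each fixed $Q$,
$$\mathbb E\prod_{b\in Q}|c_b|\le(\alpha e^{k+5})^m.$$
To see this, condition on everything except the positions and expand the product over labels. Terms with a repeated label vanish because the slots are disjoint, and distinct labels have independent positions.

The condition on the $x$-mass of $Q$ does not involve the seed. So Lemma 4 and a union bound over $Q$ bound (3) by $O(\alpha^m+\eta)=O(\eta)$.

Either $k_*=K$ or $k_*+1$ is not quiet. Integrating (3) and summing over $k$ gives $\mathbb E|[k_*,T]\setminus W|\lesssim K\eta$. Also $\mathbb E|W\cap(-\infty,-K]|\le\eta$. Hence, with probability $1-O(K\eta)$,
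$$k_*\text{ is quiet},\qquad |W\cap(-\infty,-K]|<\tfrac12,\qquad |W\cap(-\infty,T]|\ge3.\tag{4}$$

**Step 3: single labels reproduce $W$.** For $x_i>0$, put $H_i^x=H_i-\log x_i$. Fix $k$, and let $z=e^\tau x\sim\mu_k$. Apply Lemma 6 to each $C_{k,b}$. Also consider the tests

- from $e_0+z$ to $z$, and to $e_0+z_J$ for each slot $J$;
- from $C_{k,b}+z_J$ to $C_{k,b}$ and to $e_0+z_J$, for each $b$ and each slot $J$ other than slot $b$.

There are $O(1/\alpha)$ such tests. So with probability $1-O(\eta K/\alpha)$, none fails and all conclusions of Lemma 6 hold. Assume this, and assume $k=k_*$ is quiet.

Suppose $\tau\in H_i^x$, with witness $b$, and let $J$ be the slot of $i$. By Lemma 6, $F(C_{k,b}+z_J)$ lies in $J$. The tests give $F(e_0+z_J)\ne0$ and then $F(e_0+z)\ne0$. Thus $\tau\in W$.

Conversely, suppose $\tau\in W$. Let $i=F(e_0+z)$ and let $J$ be its slot. The tests give $F(x)=F(e_0+z_J)=i$. Since $k$ is quiet, some $b$ whose slot is not $J$ has $F(C_{k,b})=0$. If the winner of $C_{k,b}+z_J$ lay outside $J$, it would equal $0$, forcing $F(e_0+z_J)=0$. So it lies in $J$ and equals $i$. Lemma 6 gives $\tau\in H^x_{F(x)}$.

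Define the total discrepancy
$$D=\Big|\Big[\big(W\setminus H^x_{F(x)}\big)\cup\Big(\bigcup_{i:x_i>0}H_i^x\setminus W\Big)\Big]\cap(-\infty,T]\Big|.$$
The range $\tau<-K$ contributes $O(K\eta)$ in expectation, by exactness and a union bound over $i,k,b$. For the remaining range, integrate the exceptional probability over $\tau$ and sum over $k$. This gives
$$\mathbb E\big[D\,\mathbf 1\{k_*\text{ is quiet}\}\big]\lesssim\eta K^3/\alpha.$$
With probability $1-O(K^4w/\alpha)$, both (4) and $D\le w/(2K+5)$ therefore hold.

On this event, for $v\in[1,2]$,
$$q_{H^x_{F(x)}}(v)\le q_W(v+D),\qquad q_{H_i^x}(v)\ge q_W(v-D).$$
By (4), $q_W$ takes values in $[-K,K+5]$ on $[1/2,3]$. Shifting the interval $[1,2]$ by $D$ thus changes the integral of $q_W$ by at most $D(2K+5)\le w$. We obtain
$$\sigma_{F(x)}-\log x_{F(x)}\le s(W)+w,\qquad \sigma_i-\log x_i\ge s(W)-w\quad(i\in B).\tag{5}$$

**Step 4: the reference label.** If $p_0=0$, then (5) already gives regret at most $2w$. Otherwise $p$ is proportional to $e_0+e^{\tau_0}x$, where $\tau_0=\log(p(B)/p_0)$. Condition on $p$. Integrating Lemma 5 gives
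$$\mathbb E\big[\mathbf 1\{\tau_0\in W\}\,|[\tau_0+w,\tau_0+3]\setminus W|\big]\lesssim\eta K^2.$$
If $\tau_0\le K$, then Lemma 5 above $-K$ and exactness below $-K$ give
$$\mathbb E\big[\mathbf 1\{\tau_0\notin W\}\,|W\cap(-\infty,\tau_0-w]|\big]\lesssim\eta K^2.$$
If $\tau_0>K$, then $\mathbb P(\tau_0\notin W)\le\eta$.

So both random quantities inside these expectations are at most $w$ with probability $1-O(K^2w)$. By the definition of $s$, we then have
$$F(p)\ne0\ \Rightarrow\ s(W)\le\tau_0+2w,\qquad F(p)=0\ \Rightarrow\ s(W)\ge\tau_0-2w.\tag{6}$$
Unless one more test fails, $F(p)\in\{0,F(x)\}$. Up to a common shift, the log-times at $p$ are $\tau_0$ for label $0$ and $\sigma_i-\log x_i$ for $i\in B$. Equations (5) and (6) give regret at most $3w$. ∎

### 4.4 From scores for each prior to one race

Represent a random score vector by a Markov kernel from $\Omega$ to the cube $\mathcal K=[-M_0,M_0]^A$. Since $C(\mathcal K)$ is separable, the Riesz theorem identifies these kernels, modulo null sets, with positive unital linear maps $C(\mathcal K)\to L^\infty(\Omega)$. By Banach–Alaoglu, they form a compact convex set in the pointwise weak-* topology.

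For each $p$, the loss $\mathbb P(\operatorname{Reg}_\sigma(p)>3w)$ is affine in the kernel. It is also lower semicontinuous, because for each value of $F(p)$ the event is an open condition on $\sigma$.

Let $\xi\lesssim K^4w/\alpha$ be twice the bound in Proposition 7. For any finite set of inputs, that proposition and separation of convex sets give a kernel with all losses at most $\xi$. The finite intersection property now gives one $\sigma$ with
$$\mathbb P\big(\operatorname{Reg}_\sigma(p)>3w\big)\le\xi\qquad\text{for every }p.\tag{7}$$

**Lemma 8 (Near ties).** *Let $F$ be exact and $h>0$. Suppose $\mathbb P(\operatorname{Reg}_\sigma(p)>h)\le\xi$ for every $p$. Then, at each input, the two least log-times are within $h$ with probability at most $3h+4\xi$.*

*Proof.* Let $0<p(S)<1$. Let $\Delta_S$ be the least log-time in $S$ minus the least log-time outside $S$. Obtain $p^\pm$ by multiplying the weights in $S$ by $e^{\pm3h}$ and normalizing.

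If $\Delta_S\le h$, then $F(p^+)\in S$ unless the regret at $p^+$ exceeds $h$. Hence $\mathbb P(\Delta_S\le h)\le p^+(S)+\xi$. Likewise $\mathbb P(\Delta_S\ge-h)\le1-p^-(S)+\xi$. Together,
$$\mathbb P(|\Delta_S|\le h)\le p^+(S)-p^-(S)+2\xi\le\tfrac32h+2\xi.$$
A uniformly random $S$ separates the two best labels with probability $1/2$. ∎

By (7) and Lemma 8 with $h=3w$, every input satisfies
$$\mathbb P\big(F(p)\ne R_\sigma(p)\big)\le9w+5\xi\lesssim K^4\eta^{1/2-\gamma}.$$
Running the argument with $\gamma/2$ absorbs the factor $K^4$. This proves Theorem 1. ∎

## 5 THE LOGARITHMIC BOUNDARY

In this section all implied constants are absolute.

**Theorem 9 (Lower bound).** *There is $c>0$ with the following property. For $n\ge3$ and $0<\eta=\varepsilon\log n\le1$, some exact sampler has $\max\{\delta(F),\kappa(F)\}\le\varepsilon$ and*
$$\rho(F)\ge\begin{cases}c\sqrt\eta&\text{if }\eta\ge n^{-1/10},\\[2pt] c\sqrt{\eta/\log(e/\eta)}&\text{otherwise.}\end{cases}$$

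### 5.1 A square root from two labels

Put $w=\sqrt\varepsilon$ and $Z=\log(E_1/E_2)$. Run the exponential race, but exchange $E_1$ and $E_2$ when $p_1=p_2>0$ and $|Z|\le w$. The exchange preserves the law of the clocks, so the sampler is exact.

A test can fail only if it retains exactly one of the two labels and $|Z|\le w$. The retained label's original time must also be within a factor $e^w$ of the best other retained time. The event $|Z|\le w$ has probability at most $w/2$, and the further event has conditional probability at most $w$. Thus $\kappa(F)\le w^2/2$ and $\delta(F)\le w^2$.

When $-w<Z<-w/2$, the sampler returns $1$ at $e^{-w/2}e_1+e_2$ and returns $2$ at $e_1+e_2$. No race does both, so $\rho(F)\gtrsim\sqrt\varepsilon$.

This proves Theorem 9 for bounded $n$. It also covers $\eta<n^{-1/10}$, where $\log n<10\log(1/\eta)$.

### 5.2 Independent tie breaking on lines

Now let $n$ be large and $\eta\ge n^{-1/10}$. Choose a prime $k\in(n^{1/3}/2,n^{1/3}]$, and identify $k^3$ of the labels with $\mathbb F_k^3$. There are at least $k^4$ affine lines. Each has $k$ points, and two of them share at most one point.

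Let $w$ be the reciprocal of an integer with $c_0\sqrt\eta/2\le w\le c_0\sqrt\eta$, for a small constant $c_0$. For large $n$ we have $w\ge k^{-1/6}$.

**The sampler.** Divide $[1/k,2/k)$ into *windows* of length $w/k$. Draw independent unit exponentials $E_i$. If $E_i$ lies in a window, then for each line $\ell\ni i$ draw an independent unit exponential $E_{i\ell}$ conditioned on that window. Independently, draw $\Theta\in[k^{-1/3},k^{-1/6}]$ with $\log\Theta$ uniform.

Put $\bar p_i=\min\{p_i,1/k\}$ and $m_\ell(p)=\sum_{i\in\ell}\bar p_i$. A line is *active* at $p$ if $m_\ell(p)>\Theta$. Label $i$ uses $E_{i\ell}$ for the first active line through $i$, in a fixed order, that contains another label whose clock is in the same window. If there is no such line, it uses $E_i$. The sampler returns the label with the least ratio of clock to probability.

Given $\Theta$ and the window memberships, the selected clocks are independent with the correct conditional laws. So the sampler is exact. Appendix B proves
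$$\max\{\delta(F),\kappa(F)\}\lesssim w^2/\log k,\tag{8}$$
which is at most $\varepsilon$ when $c_0$ is small. One factor $w$ is the probability that a clock has a partner in its window on a given line. The other is the probability that moving it within the window changes the outcome.

**Distance to races.** Call a line *tied* if exactly two of its clocks $E_i$ are below $2/k$ and these two share a window. This has probability $\theta\gtrsim w$.

At the uniform distribution on $\ell$, only $\ell$ is active. Given all the $E_i$, the outputs on the $N$ tied lines are therefore independent fair choices between two labels.

On these inputs, a race acts as a linear order of the $k^3$ points. A fixed order disagrees on each tied line independently, with probability at least $1/2$. By Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables, the least number of disagreements over all orders has conditional expectation at least
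$$N/2-\sqrt{N\log((k^3)!)/2}.$$
Take expectations and divide by the number of lines. This gives
$$\rho(F)\ge\theta/2-O\big(\sqrt{\theta\log k/k}\big)\gtrsim w,$$
since $\theta\gtrsim k^{-1/6}$. Theorem 9 follows. ∎

### 5.3 Pairwise agreement has the same boundary

**Proposition 10.** *For every $n\ge3$ and $\varepsilon>0$, some exact sampler satisfies $d_S(p)\le\varepsilon(1-p(S))$ for all $p,S$, while pairs $p,q$ at arbitrarily small total variation distance have*
$$a_F(p,q)\le n^{-\varepsilon/2}+2/n.$$

In particular $\delta(F),\kappa(F)\le\varepsilon$. Gumbel agreement tends to one on such pairs, so the logarithm in the first bound of Corollary 2 is also necessary.

*Proof.* Give each label an independent process $E_i(t)$, $t\ge0$, whose unit exponential value is resampled at rate $\varepsilon/2$. Let $n_i(p)=\#\{j:p_j=p_i\}$, and set
$$F(p)=\operatorname*{argmin}_{i:p_i>0}E_i(\log n_i(p))/p_i.$$
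This sampler is exact. In a test to $S$, a retained label $i$ is resampled with probability at most $r_i=(\varepsilon/2)\log(n_i(p)/n_i(p|_S))$.

A failure requires that the winner be resampled, or that a resampled retained label beat the old winning time. Each event has probability at most $\sum_{i\in S}p_ir_i$. If a class of equal weights shrinks from $a$ labels to $b$, then $b\log(a/b)\le a-b$. Summing over classes gives $d_S(p)\le\varepsilon(1-p(S))$.

Let $p$ be uniform, and let $q\to p$ through distributions with distinct entries. Each label keeps its clock with probability $n^{-\varepsilon/2}$, which bounds the probability that the winner at $p$ is not resampled.

In the limit, a given resampled label wins both races with probability $\mathbb E[(1-e^{-Y})(1-e^{-Y'})]$, where $Y$ and $Y'$ are each exponential with rate $n-1$. By Cauchy–Schwarz, this is at most $2/(n(n+1))$. The limiting agreement is thus at most $n^{-\varepsilon/2}+2/(n+1)$. ∎

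## 6 LIMITATIONS

The upper and lower bounds match in the exponent of $\varepsilon\log n$, but we do not prove an upper bound $O(\sqrt{\varepsilon\log n})$. The scores in Theorem 1 come from a nonconstructive compactness argument and are not claimed to be independent. We do not claim that the exponents in Corollary 2 are optimal, and its bound on the full law is weak for large $n$. The upper bounds assume exact marginals and small deficits at every input.

## 7 CONCLUSION

For exact samplers on $n\ge3$ labels, uniform deletion deficits $o(1/\log n)$ force the outputs to follow a single race and force pairwise agreement to approach that of Gumbel sampling. Deficits of order $1/\log n$ guarantee neither conclusion. Below this boundary, the worst-case distance to a race is $(\varepsilon\log n)^{1/2+o(1)}$.

## A FROM A RACE TO THE GUMBEL LAW

We prove Corollary 2. Let $R=R_\sigma$ disagree with $F$ with probability at most $\varrho$ at each input. We may assume $0<\varrho<1/4$, since the bounds are trivial when $\varepsilon\log n$ is not small. By exactness,
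$$|\mathbb P(R(p)\in S)-\mathbb P(G(p)\in S)|\le\varrho\qquad\text{for all }p,S.\tag{9}$$

**Pairwise agreement.** Put $h=\sqrt\varrho$. Decrease each $q_i$ by a factor at most $e^h$ to obtain weights $q'$ with $p_i/q'_i\in e^{h\mathbb Z}$ whenever $p_iq_i>0$. By Lemma 8, this changes each of $R(q)$ and $G(q)$ with probability $O(h+\varrho)$.

Let $B_\lambda=\{i:p_i=\lambda q'_i>0\}$, and write $\vee$ for the coordinatewise maximum. Every race satisfies
$$\{R(p)=R(q')\in B_\lambda\}=\{R(p\vee\lambda q')\in B_\lambda\}.$$
Indeed, each log-time at $p\vee\lambda q'$ is the smaller of those at $p$ and $\lambda q'$, and all three coincide on $B_\lambda$.

Apply (9) to the $O(h^{-1}\log(1/h))$ values $\lambda\in e^{h\mathbb Z}\cap[h,1/h]$. The classes with $\lambda<h$ have total $p$-mass at most $h$. Those with $\lambda>1/h$ have total $q'$-mass at most $h$. Hence
$$|a_F(p,q)-a_G(p,q)|\lesssim\sqrt\varrho\log(1/\varrho).$$
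Theorem 1 gives the first bound.

**The full law.** Let $Y=(\sigma_i-\sigma_0)_{i\in B}$, and let $Y^G$ be the corresponding Gumbel vector. The event $\{Y_i\ge y_i\text{ for all }i\}$ says that label $0$ wins at $e_0+\sum_ie^{y_i}e_i$. By (9) and inclusion–exclusion, the probabilities of any half-open box under $Y$ and $Y^G$ differ by at most $2^{n-1}\varrho$.

Divide $[-T,T)^{n-1}$ into $N^{n-1}$ equal cubes. We can couple $Y$ and $Y^G$ to lie in the same cube except with probability $(2N)^{n-1}\varrho+2ne^{-T}$.

In that case the outputs agree unless, at some listed input, two Gumbel log-times are within $4T/N$. The logistic density is at most $1/4$, so this has probability at most $Mn^2T/N$. The total variation distance between the laws for $F$ and $G$ is therefore at most
$$M\varrho+(2N)^{n-1}\varrho+2ne^{-T}+Mn^2T/N.$$
If $\varrho^{1/n}\le1/2$, take $T=n^{-1}\log(1/\varrho)$ and $N=\lfloor\varrho^{-1/n}/2\rfloor$. The bound becomes $O(Mn^2\varrho^{5/(6n)})$, which also holds trivially in the other case.

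Theorem 1 with $\gamma=1/10$ allows $\varrho=O((\varepsilon\log n)^{2/5})$ and gives the second bound. For $\varepsilon=0$, let $\varrho\to0$ in both parts. ∎

## B DEFICITS OF THE LINE SAMPLER

We prove (8). Fix a test from $p$ to $q=p|_S/p(S)$. Put $T_i=E_i/p_i$, and call $i$ a *contender* if $T_i\le e^{4w}\min_jT_j$.

All versions of a label's clock are within a factor $e^w$ of one another. So if the test fails, both outputs are contenders in $S$. At least one of them, say $i$, has changed its clock. Then some line $\ell\ni i$ has changed its activity, and some $j\in\ell\setminus\{i\}$ shares a window with $i$.

Fix $i$ and $j$. They share a window with probability at most $w/k^2$. Condition on $E_i,E_j$ with this property. Then $T_i\ge1/(kp_i)$, and $i$ can be a contender only if $p_j\lesssim p_i$. The least time $Y$ among the remaining labels is exponential with rate $1-p_i-p_j$. If $p_i\le1/k$, we may thus assume that this rate is at least $1/2$. There are two cases.

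- **The other output is not $j$.** Then $Y$ is within a factor $e^{4w}$ of $T_i$. This has conditional probability $O(w\min\{1,kp_i\})$, for a total of $O(w^2\bar p_i/k)$.
- **The other output is $j$.** Then $j\in S$, the weights $p_i,p_j$ are within a constant factor, and $Y\ge e^{-4w}T_i$. This has conditional probability $O(\min\{1,kp_i\}^2)$, for a total of $O(w\bar p_i\bar p_j)$.

Write $a_\ell=m_\ell(p)$, $b_\ell=m_\ell(q)$ and $u_\ell=\sum_{i\in\ell\cap S}\bar p_i\le\min\{a_\ell,b_\ell\}$. Since $\Theta$ is independent of the clocks, summing over $i$ and $j$ gives
$$d_S(p)\lesssim\sum_\ell\mathbb P(\ell\text{ changes activity})\,(w^2u_\ell+wu_\ell^2).$$

A change of activity requires $\max\{a_\ell,b_\ell\}\ge k^{-1/3}$ and $u_\ell\le k^{-1/6}\le w$. When $u_\ell>0$, its probability is at most $6|\log(a_\ell/b_\ell)|/\log k$. Using $\min\{a,b\}\,|\log(a/b)|\le|a-b|$, we obtain
$$d_S(p)\lesssim\frac{w^2}{\log k}\sum_{\ell:\ \max\{a_\ell,b_\ell\}\ge k^{-1/3}}|a_\ell-b_\ell|.\tag{10}$$

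Any $t$ distinct lines satisfy $\sum m_\ell(p)\le1+t^2/(2k)$, since two lines share at most one point. For large $k$, fewer than $\lceil4k^{1/3}\rceil$ lines can therefore have $m_\ell(p)\ge k^{-1/3}/2$. It follows that every distribution satisfies
$$\sum_{\ell:\ m_\ell(p)\ge k^{-1/3}/2}m_\ell(p)\le2.\tag{11}$$
Applying (11) to $p$ and to $q$ bounds the sum in (10) by four. This proves (8) for $\kappa$.

For $\delta$, delete one label $v$ with $p_v\le1/2$. Then
$$b_\ell\le2a_\ell,\qquad |a_\ell-b_\ell|\le\bar p_v\mathbf 1\{v\in\ell\}+2p_va_\ell.$$
The first inequality shows that only lines counted in (11) contribute to (10). The right side of the second sums over $v$ to at most $3a_\ell$. At most one label has $p_v>1/2$, and the bound on $\kappa$ covers it. This proves (8). ∎
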